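# Pattern Redundancy of Large Alphabets to Within $\tilde O(n^{1/9})$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Acharya, Das, Jafarpour, Orlitsky and Suresh determined the worst-case pattern redundancy of i.i.d. distributions up to a poly-logarithmic factor. We show that it equals $\hat\kappa n^{1/3}+O(n^{1/9}\log^2 n)$, where the constant $\hat\kappa$ is given by a variational formula. The remainder is essentially the cube root of the main term. We obtain the same accuracy for expected redundancy, and uniformly over all alphabet sizes.**

## I. Introduction

A code designed for a known distribution $P$ spends about $\log\frac1{P(x)}$ nats on an outcome $x$. If we know only that $P$ lies in a class $\mathcal P$, one coding distribution $Q$ must serve the entire class. The price of this universality is the *expected* or *worst-case redundancy*,

$$\overline R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}D(P\|Q),\qquad \hat R(\mathcal P)=\inf_Q\sup_{P\in\mathcal P}\sup_x\log\frac{P(x)}{Q(x)}.$$

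These are also the minimax regrets of prediction under log loss. All our logarithms are natural.

For length-$n$ i.i.d. sequences over a fixed alphabet of size $k$, both redundancies are asymptotic to $\frac{k-1}2\log n$. Over an unrestricted alphabet they are infinite. Orlitsky, Santhanam and Zhang [1] therefore studied the *pattern* of a sequence, which numbers the symbols as they first occur. For instance, *banana* has pattern 123232.

Write $\mathcal I^n_{\bar\psi}$ for the class of length-$n$ pattern distributions of all i.i.d. sources. By [1],

$$\left(\tfrac32-o(1)\right)n^{1/3}\le\hat R(\mathcal I^n_{\bar\psi})\le\pi\sqrt{2/3}\;n^{1/2}.\tag{1}$$

For expected redundancy, Shamir [2] and Garivier [3] proved lower bounds of orders $n^{1/3-\epsilon}$ and $(n/\log n)^{1/3}$. Acharya, Das and Orlitsky [4] then obtained

$$\Omega(n^{1/3})\le\overline R(\mathcal I^n_{\bar\psi})\le O(n^{1/3}\log^2n).\tag{2}$$

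The work closest to ours is that of Acharya, Das, Jafarpour, Orlitsky and Suresh [5]. They proved

$$\hat R(\mathcal I^n_{\bar\psi})=O(n^{1/3}\log^4n),$$

and announced $\overline R(\mathcal I^n_{\bar\psi})=O(n^{1/3}\log^{4/3}n)$.

Later papers studied the entropy of profiles [6], coverings of profile distributions [7], and the information in randomly permuted samples [8]. To our knowledge, the published upper and lower bounds on each pattern redundancy still differ by an unbounded factor.

## II. Results

We determine both redundancies up to an additive term that is polynomially smaller than the redundancy itself.

**Theorem 1.** *There are constants $0<\overline\kappa\le\hat\kappa<\infty$ such that*

$$\hat R(\mathcal I^n_{\bar\psi})=\hat\kappa\,n^{1/3}+O(n^{1/9}\log^2n),\qquad \overline R(\mathcal I^n_{\bar\psi})=\overline\kappa\,n^{1/3}+O(n^{1/9}\log^2n).$$

One argument handles both cases. From here on, $R$ denotes either $\hat R$ or $\overline R$, the same choice throughout. All implied constants are absolute.

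To describe the leading constants, take at most $m$ independent Gaussian variables with variance 1 and arbitrary means in $[0,\ell]$. Observe only the multiset of their values, and let $G(\ell,m)$ be the redundancy of the resulting class. Here $\ell,m\ge0$ are real. We will show that

$$r(\rho)\stackrel{\rm def}=\lim_{\ell\to\infty}\frac{G(\ell,\rho\ell)}{\ell}$$

exists. Taking the supremum over nonnegative measurable functions $\rho$, let

$$V(n,k)\stackrel{\rm def}=\sup\left\{\int_0^\infty r(\rho(y))\,dy:\ \int_0^\infty\frac{y^2}4\rho(y)\,dy\le n,\ \int_0^\infty\rho(y)\,dy\le k\right\}.$$

Rescaling $y$ shows that

$$V(n,k)=n^{1/3}\,V(1,k/n^{1/3}).\tag{3}$$

Let $\mathcal I^n_{\bar\psi,k}$ be the class of length-$n$ pattern distributions of i.i.d. sources with at most $k$ symbols.

**Theorem 2.** *Uniformly over $n\ge2$ and $k\in\{1,2,\ldots,\infty\}$,*

$$R(\mathcal I^n_{\bar\psi,k})=V(n,k)+O(n^{1/9}\log^2n).$$

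Theorem 1 is the case $k=\infty$, with $\kappa=V(1,\infty)$. This constant is finite by Lemma 10 below and positive by (2).

The size of the remainder also gives local information that first-order asymptotics would not. If $h=o(n)$ and $h/(n^{7/9}\log^2n)\to\infty$, then $h$ further symbols cost

$$R(\mathcal I^{n+h}_{\bar\psi})-R(\mathcal I^n_{\bar\psi})=\left(\frac\kappa3+o(1)\right)\frac h{n^{2/3}}.$$

We have no closed form for the constants, and we do not claim that the exponent $1/9$ is optimal.

Section III-A collects general facts on redundancy. Section III-B introduces profiles and unordered samples, and Section III-C passes to Poisson sampling. Section IV-A outlines the proof, which occupies the rest of Section IV.

## III. Preliminaries

### A. Expected and Worst-Case Redundancy

For continuous observations we use densities and essential suprema. By Shtarkov's formula [9], $\hat R(\mathcal P)$ is the logarithm of the integral of the supremum of the densities in $\mathcal P$. A *channel* is a Markov kernel $T$, and $PT$ is its output distribution on input $P$.

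The first two lemmas are standard. Their worst-case upper bounds for functions, unions and products appear in [5].

**Lemma 3** (Channels, mixtures and unions). *Passing a class through a channel does not increase its redundancy. Neither does adding finite mixtures of its members. Furthermore,*

$$R(\mathcal P_1\cup\dots\cup\mathcal P_t)\le\max_iR(\mathcal P_i)+\log t.$$

*Proof:* The first claim is data processing and the second is convexity. For the third, average the $t$ coding distributions. ∎

**Lemma 4** (Products). *The class of all products $P\times P'$, with $P\in\mathcal P$ and $P'\in\mathcal P'$, has redundancy exactly $R(\mathcal P)+R(\mathcal P')$.*

*Proof:* For $\hat R$, Shtarkov's integral factors. For $\overline R$, product codes give the upper bound. Conversely, for any $Q$, the chain rule and convexity give

$$D(P\times P'\|Q)\ge D(P\|Q_X)+D\Big(P'\,\Big\|\int Q_{Y|X=x}\,P(dx)\Big).$$

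Take the supremum over $P'$ and then over $P$. ∎

**Lemma 5** (Domination). *Let $c\ge1$. If every $P\in\mathcal P$ satisfies $P\le cP'$ for some $P'\in\mathcal P'$, then $R(\mathcal P)\le c\,(R(\mathcal P')+1)$.*

*Proof:* Clearly $\hat R(\mathcal P)\le\hat R(\mathcal P')+\log c$, which is stronger. For $\overline R$, write $P'=aP+(1-a)P''$, where $a=1/c$ and $P''$ is a distribution. For every $Q$,

$$aD(P\|Q)+(1-a)D(P''\|Q)=D(P'\|Q)+aD(P\|P')+(1-a)D(P''\|P').$$

The last two terms are the mutual information of a binary variable, so their sum is at most $\log2$. ∎

### B. Patterns and Profiles

The *profile* $\overline\varphi$ of a sequence is the multiset of its nonzero symbol counts. It is a function of the pattern. Conversely, under any i.i.d. source, the pattern is uniformly distributed given the profile. By Lemma 3, patterns and profiles have equal redundancy.

For fixed $n$, every pattern distribution is a limit of those of finitely supported sources. Taking this closure does not change the redundancy, so we consider only finite supports.

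We need unordered samples on other spaces as well. A *list* $(p_1,\dots,p_t)$ of distributions, possibly empty, generates the multiset of $t$ independent draws, one from each $p_i$. For a collection $\mathcal A$ of lists, $R(\mathcal A)$ denotes the redundancy of the distributions they generate.

If every list in $\mathcal A$ can be split into lists from $\mathcal A_1,\dots,\mathcal A_b$, then Lemmas 3 and 4 give

$$R(\mathcal A)\le\sum_jR(\mathcal A_j).\tag{4}$$

The generated distribution is linear in each $p_i$. Hence a list of finite mixtures generates a mixture of the distributions obtained by choosing one component from each entry. We use this together with Lemma 3 whenever we apply the next lemma to mixtures.

**Lemma 6** (Approximate simulation). *Let the lists in $\mathcal A$ have length at most $m$. Fix a channel $T$ and a measure $\nu$ of mass at most $\epsilon$. Suppose that for every $(p_i)\in\mathcal A$ there is a list $(q_i)\in\mathcal B$ of the same length with $p_i\le q_iT+\nu$ for all $i$. Then*

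$$R(\mathcal A)\le e^{m\epsilon}(R(\mathcal B)+1).$$

*Proof:* Enlarge $\nu$ to have mass $\epsilon$. Then $T'=(T+\nu)/(1+\epsilon)$ is a channel, and $p_i\le e^\epsilon q_iT'$. Applying $T'$ independently to the elements of a multiset is a channel on multisets. Now use Lemma 3, and Lemma 5 with $c=e^{m\epsilon}$. ∎

### C. Poisson Sampling

Let $\mathrm{poi}(\lambda,\mu)=e^{-\lambda}\lambda^\mu/\mu!$. Stirling's bound and the inequality $\log u\le2(\sqrt u-1)$ give

$$\max\{1,\sqrt\mu\}\,\mathrm{poi}(\lambda,\mu)\le e^{-(\sqrt\mu-\sqrt\lambda)^2}.\tag{5}$$

A finite multiset $\Lambda$ of positive reals generates a profile, namely the nonzero values of independent Poisson variables with these means. Let $\mathcal P(n,k)$ be the class of such profile distributions, over all $\Lambda$ with at most $k$ elements and sum at most $n$. Here $n$ may be real.

**Lemma 7** (Poisson sampling). *For large integers $n$, uniformly in $k$,*

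$$R(\mathcal P(n-n^{7/9},k))-O(\log n)\le R(\mathcal I^n_{\bar\psi,k})\le R(\mathcal P(n+n^{7/9},k))+O(1).$$

*Proof:* Write $R_t=R(\mathcal I^t_{\bar\psi,k})$. By (1), $R_t=O(\sqrt t)$. Keeping $n$ of $t\ge n$ samples uniformly at random defines a channel on profiles, so $R_t$ is nondecreasing. Conditioned on having length $t$, a Poisson profile is distributed as the profile of $t$ i.i.d. samples from the normalized $\Lambda$.

By Chebyshev's inequality, a Poisson variable with mean $n+n^{7/9}$ is at least $n$ with probability at least $1-2n^{-5/9}$. Subsampling and Lemma 5 therefore give

$$R(\mathcal P(n+n^{7/9},k))\ge(1-2n^{-5/9})R_n-1=R_n-O(1).$$

For the other inequality, mix near-optimal codes for the lengths $t\ge0$ with weights $1/((t+1)(t+2))$. If $\Lambda$ has sum $\lambda\le n-n^{7/9}$, the redundancy of this code on $\Lambda$ is at most

$$\sup_t\big[\log\mathrm{poi}(\lambda,t)+2\log(t+2)+R_t+1\big].$$

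For $t\le n$ the bracket is at most $R_n+O(\log n)$. For $t>n$ we have $t-\lambda\ge t^{7/9}$. By (5) the first term is then at most $-t^{5/9}/4$, so the bracket is bounded above by a constant. ∎

We will work on the square-root scale. Let $p_\theta$ be the distribution of $2\sqrt\mu$, where $\mu$ is Poisson with mean $\lambda=\theta^2/4$. By (5), each atom $y$ satisfies

$$p_\theta(y)\le e^{-(y-\theta)^2/4}.\tag{6}$$

## IV. Proof

### A. Overview

Following [5], we treat the small Poisson means separately and divide the others into geometrically growing bins. Three ingredients make the binning accurate in both directions.

First, the redundancy of a Gaussian bin equals its limiting value $\ell\,r(m/\ell)$ up to a squared logarithm, for every length $\ell$ and number of points $m$.

Second, $p_\theta$ and a Gaussian can simulate each other with a very small one-sided error, if the Gaussian variance is changed by $O(\theta^{-2/3})$. Most of the redundancy comes from $\theta=O(n^{1/3})$, so this change costs $\tilde O(n^{1/9})$.

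Third, bins of relative width $\eta$ need distort the total mean only by a factor $1+O(\eta^2)$, rather than $1+O(\eta)$. We achieve this by shifting the grid and, in the lower bound, by a reflection argument. The total loss from binning is $\tilde O(1/\eta+\eta^2n^{1/3})$, which is again $\tilde O(n^{1/9})$ for the best $\eta$.

The passage from homogeneous bins to an integral is analogous to the local density approximation of statistical mechanics.

### B. Details

The first two ingredients are the following theorems, proved in Sections IV-C and IV-D.

**Theorem 8** (Gaussian bins).

*(a) If $H\ge\log(m+2)$ and $0\le w\le20\sqrt H$, then $G(w,m)=O(H^2)$, and $G(\ell+w,m)\le G(\ell,m)+O(H^2)$ for all $\ell$.*

*(b) The limit $r$ exists and is concave. The function $g(\ell,m)=\ell\,r(m/\ell)$ is nondecreasing in each argument, and for all $\ell>0$ and $m\ge0$,*

$$|G(\ell,m)-g(\ell,m)|=O(\log^2(\ell+m+2)).$$

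*(c) $r(\rho)=O(\min\{\sqrt\rho,\ \log^2(\rho+2)\})$.*

Let $N(\theta,v)$ be the Gaussian distribution with mean $\theta$ and variance $v$.

**Theorem 9** (Poisson–Gaussian comparison). *There is a constant $C_0>0$ such that the following holds for all large $x$, with $\delta=C_0x^{-2/3}$. There are channels $T,T'$ and measures $\nu,\nu'$ of mass at most $x^{-36}$ such that, for every $\theta\in[x,2x]$,*

$$p_\theta\le q_\theta T+\nu,\qquad N(\theta,1+\delta)\le q'_\theta T'+\nu'.$$

*Here $q_\theta$ is a finite mixture of distributions $N(\theta',1-\delta)$, and $q'_\theta$ is a finite mixture of distributions $p_{\theta'}$. All components satisfy $|\theta'-\theta|\le1$.*

We need three more lemmas.

**Lemma 10** (Feasible densities). *If $n,X\ge1$ and $\int_0^\infty y^2\rho(y)\,dy\le8n$, then*

$$\int_0^Xr(\rho(y))\,dy=O(X\log^2(n+2)),\qquad\int_X^\infty r(\rho(y))\,dy=O(\sqrt{n/X}),$$

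$$\int_1^\infty y^{-2/3}r(\rho(y))\,dy=O(n^{1/9}\log^2(n+2)).$$

*Proof:* We have $\rho+2\le(2+n/y^2)(1+\rho y^2/n)$, and $\log^2(1+u)\le u$ for $u\ge0$. Theorem 8(c) thus gives

$$r(\rho(y))=O\big(\log^2(2+n/y^2)+\rho(y)y^2/n\big).$$

Integrating proves the first bound. The second follows from $r(\rho)=O(\sqrt\rho)$ and Cauchy–Schwarz. For the third, use the last display on $[1,n^{1/3}]$, and the second bound with $X=n^{1/3}$ beyond that. ∎

Taking $n=X=1$ shows that $V(1,\infty)<\infty$. By (3), $V(n,k)=O(n^{1/3})$, and $V(cn,k)\le c^{1/3}V(n,k)$ for $c\ge1$. Since $V$ is nondecreasing,

$$V((1+\epsilon)n,k)=V(n,k)+O(|\epsilon|n^{1/3})\qquad\text{for }|\epsilon|\le\tfrac12.\tag{7}$$

From now on $n$ is large.

**Lemma 11** (Small means). *The subclass of $\mathcal P(n,\infty)$ in which all means are at most $n^{1/9}$ has redundancy $O(n^{1/9}\log n)$.*

*Proof:* It suffices to bound $\hat R$. Let $M=\lceil6n^{1/9}\rceil$. For $\mu>M$,

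$$\sum_{\lambda\in\Lambda}\mathrm{poi}(\lambda,\mu)\le n\,(en^{1/9}/\mu)^\mu\le n2^{-\mu}.$$

Suppose that $\overline\varphi$ contains each $\mu$ exactly $f_\mu$ times. Take a union bound over the symbols that produce its counts above $M$. The counts of the remaining symbols must add up to $t=\sum_{\mu\le M}\mu f_\mu$. Their sum is Poisson with mean at most $n$, so it equals $t$ with probability at most $\exp(n(e^{1/n}-1)-t/n)\le e^{2-t/n}$. The probability of $\overline\varphi$ is therefore at most

$$e^2\prod_{\mu\le M}e^{-\mu f_\mu/n}\prod_{\mu>M}(n2^{-\mu})^{f_\mu}.$$

Summing over all $(f_\mu)$ bounds the Shtarkov sum by

$$e^2(n+1)^M\prod_{\mu>M}(1-n2^{-\mu})^{-1}\le2e^2(n+1)^M.\qquad∎$$

Set

$$E=n^{1/9}\log^2n,\qquad\eta=1/\lceil n^{1/9}/\log n\rceil.$$

For $u\in\{0,\eta,\dots,1-\eta\}$, *grid $u$* consists of the bins $[e^{(j+u)\eta},e^{(j+1+u)\eta})$, $j\in\mathbb Z$. Let $\lambda(B)$ be the average of $y^2/4$ over a bin $B$. Averaging over shifted grids, as in the next lemma, is a familiar device in geometric approximation [10].

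**Lemma 12** (Shifted grids). *For every finite measure $F$ with compact support in $(0,\infty)$, some grid satisfies*

$$\sum_BF(B)\lambda(B)\le(1+O(\eta^2))\int\frac{y^2}4\,F(dy).$$

*Proof:* The bin containing $y$ has the form $B=[ye^{-\tau\eta},ye^{(1-\tau)\eta})$ with $0\le\tau<1$. Hence

$$\lambda(B)=\frac{y^2}4\big(1+(1-2\tau)\eta+O(\eta^2)\big).$$

As the grid varies, $\tau$ takes $1/\eta$ values spaced $\eta$ apart, with average $\frac12+O(\eta)$. The inequality thus holds on average over the grids. ∎

In any grid, let $B_j=[x_j,x_j+\ell_j)$, $1\le j\le b$, be the bins that meet $[2n^{1/18},n]$. They lie in $[n^{1/18},2n]$ and have $\ell_j=O(\eta x_j)$. Our choice of $\eta$ ensures that

$$b\log^2n+\eta^2n^{1/3}=O(E).\tag{8}$$

We apply Theorem 9 to $B_j$ with $x=x_j$ and $\delta_j=C_0x_j^{-2/3}$. Its error measures have mass at most $n^{-2}$. Our lists will have at most $n$ entries, and the Gaussian redundancies involved are $O(n)$ by Theorem 8. Each such application of Lemma 6 therefore costs an additive $O(1)$.

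For numbers $m_j\ge0$, consider the step function $\rho$ that equals $m_j/\ell_j$ on $B_j$ and vanishes elsewhere. It satisfies

$$\int\rho=\sum_jm_j,\qquad\int\frac{y^2}4\rho=\sum_jm_j\lambda(B_j),\qquad\int r(\rho)=\sum_jg(\ell_j,m_j).\tag{9}$$

If $\sum_jm_j\lambda(B_j)\le2n$, the last bound of Lemma 10 gives

$$\sum_j\delta_j\,g(\ell_j,m_j)=O(E).\tag{10}$$

We now prove that

$$R(\mathcal P(n,k))=V(n,k)+O(E).\tag{11}$$

*Upper bound.* By (4) and Lemma 11, we may remove the means $\lambda\le n^{1/9}$ at a cost of $O(E)$. At most $\min\{n,k\}$ parameters $\theta=2\sqrt\lambda$ remain, all in $[2n^{1/18},n]$. Their profile is a function of the multiset generated by the list $(p_\theta)$.

Apply Lemma 12 to the counting measure of these parameters. It yields a grid whose bin counts $m_j$ satisfy

$$\sum_jm_j\le k,\qquad\sum_jm_j\lambda(B_j)\le(1+O(\eta^2))n.$$

There are $\exp(O(n^{1/9}\log n))$ choices of the grid and counts. By Lemma 3, we may fix them at a further cost of $O(E)$.

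Consider the lists of $m_j$ distributions $p_\theta$ with $\theta\in B_j$. By Theorem 9 and Lemma 6, their redundancy is at most

$$G\Big(\frac{\ell_j+2}{\sqrt{1-\delta_j}},m_j\Big)+O(1)\le G\big((1+\delta_j)\ell_j+3,\,m_j\big)+O(1).$$

By Theorem 8(a,b), this is at most $(1+\delta_j)g(\ell_j,m_j)+O(\log^2n)$. Summing with (4), and using (7)–(10),

$$R(\mathcal P(n,k))\le V\big((1+O(\eta^2))n,k\big)+O(E)=V(n,k)+O(E).$$

*Lower bound.* Let $n'=n/(1+C\eta^2)$, with a constant $C$ to be fixed below. Take a feasible $\rho_0$ within 1 of the supremum defining $V(n',k)$, and set it to zero outside $[2n^{1/18},n]$. By Lemma 10, this truncation loses $O(E)$.

Choose a grid by Lemma 12 for the measure $\rho_0(y)\,dy$, and let $m_j=\int_{B_j}\rho_0$. Then

$$\sum_jm_j\le\min\{n,k\},\qquad\sum_jm_j\lambda(B_j)\le(1+O(\eta^2))n'.\tag{12}$$

Concavity of $r$, together with (7) and (8), gives

$$\sum_jg(\ell_j,m_j)\ge\int r(\rho_0)\ge V(n,k)-O(E).\tag{13}$$

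Let $w=1+6\sqrt{\log n}$, and discard the bins with $\ell_j\le2w$. Each has $g(\ell_j,m_j)=O(\log^2n)$ by Theorem 8, so (13) still holds.

For a remaining bin with midpoint $c_j$, define two collections of lists, both of length at most $m_j/(1+\delta_j)$:

- $\mathcal G_j$ consists of the lists $(N(\theta_i,1+\delta_j))_i$ with $|\theta_i-c_j|\le\ell_j/2-w$ and $\sum_i(\theta_i-c_j)\le0$.
- $\mathcal A_j$ consists of the lists $(p_{\theta_i})_i$ with $|\theta_i-c_j|\le\ell_j/2-w+1$ and $\sum_i(\theta_i-c_j-1)\le0$.

Reflecting $\mathcal G_j$ about $c_j$ preserves its redundancy, and the union of $\mathcal G_j$ with its reflection has no constraint on the sum. By Lemma 3 and Theorem 8,

$$R(\mathcal G_j)\ge G\Big(\frac{\ell_j-2w}{1+\delta_j},\frac{m_j}{1+\delta_j}\Big)-\log2\ge\frac{g(\ell_j,m_j)}{1+\delta_j}-O(\log^2n).$$

Moving each parameter of a list in $\mathcal G_j$ by at most 1 gives the parameters of a list in $\mathcal A_j$. Theorem 9 and Lemma 6 thus give $R(\mathcal A_j)\ge R(\mathcal G_j)-O(1)$. By (8), (10) and (13),

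$$\sum_jR(\mathcal A_j)\ge V(n,k)-O(E).\tag{14}$$

Let $\mathcal A$ consist of all concatenations of one list from each $\mathcal A_j$. Since $2/c_j\le\delta_j$ and $c_j^2/4\le\lambda(B_j)$, a list in $\mathcal A_j$ satisfies

$$\sum_i\frac{\theta_i^2}4\le\frac{m_j}{1+\delta_j}\cdot\frac{c_j^2+2c_j+\ell_j^2}4\le(1+O(\eta^2))\,m_j\lambda(B_j).$$

By (12), we can fix $C$ so that every list in $\mathcal A$ has total Poisson mean at most $n$. It also has at most $\min\{n,k\}$ entries. Once its length is known, the generated multiset is determined by the profile. Hence

$$R(\mathcal A)\le R(\mathcal P(n,k))+\log(n+1).\tag{15}$$

It remains to separate the bins. Tag every draw with the index $j$ of the collection it came from. By Lemma 4, the tagged lists have redundancy $\sum_jR(\mathcal A_j)$. We simulate them by the channel that tags an observation with the bin containing it, or arbitrarily if there is no such bin.

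For a parameter $\theta$ used in $\mathcal A_j$, (6) gives $p_\theta(y)\le n^{-9}$ when $y\notin B_j$, and $p_\theta(y)\le e^{-y^2/16}$ when $y>4n$. All tagging errors are therefore dominated by a single measure of mass at most

$$b\Big((4n^2+1)n^{-9}+\sum_{\mu>4n^2}e^{-\mu/4}\Big)\le n^{-6}.$$

By (15) and the upper bound, $R(\mathcal A)=O(n^{1/3})$. Lemma 6 now gives $\sum_jR(\mathcal A_j)\le R(\mathcal A)+O(1)$. With (14) and (15), this proves (11).

Finally, (7) gives $V(n\pm n^{7/9},k)=V(n,k)+O(n^{1/9})$. Theorem 2 follows from (11) and Lemma 7, with bounded $n$ absorbed in the implied constant. ∎

### C. Proof of Theorem 8

Let $\phi_v$ be the density of $N(0,v)$, and let $\phi=\phi_1$.

For (a), we show that the Gaussians in a short interval are nearly mixtures of a few fixed distributions. Low nonnegative rank was used for profile probabilities in [11].

Put $w=\sqrt{2H}$ and $d=\lceil50w^2\rceil$, and translate the means to $[w,2w]$. We have

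$$\phi(y-\theta)=\phi(y)\,e^{-\theta^2/2}\sum_{j\ge0}\frac{(\theta y)^j}{j!}.$$

On $[0,3w]$ all terms are nonnegative. There, the terms with $j<d$ form a combination, of total weight at most 1, of the $d$ probability densities proportional to $y^j\phi(y)\mathbf 1_{[0,3w]}(y)$. For $j\ge d$,

$$\frac{(\theta y)^j}{j!}\le\Big(\frac{6ew^2}j\Big)^j\le3^{-j},$$

so the remaining terms add up to at most $e^{-H}\phi(y)$. Outside $[0,3w]$ we have $\phi(y-\theta)\le\phi(\mathrm{dist}(y,[w,2w]))$, whose integral over that region is at most $e^{-w^2/2}=e^{-H}$.

Thus each Gaussian is bounded by a mixture of $d$ fixed distributions plus a fixed measure of mass $2e^{-H}\le2/(m+2)$. Lists of at most $m$ of these fixed distributions generate at most $(m+1)^d$ different laws. By Lemmas 3 and 6,

$$G(\sqrt{2H},m)\le e^2\big(d\log(m+1)+1\big)=O(H^2).$$

Splitting intervals and applying (4) proves (a).

In particular, $G(1,m)=O(m)$ for integers $m\ge0$. For integers $\ell,m\ge1$, there are $\binom{\ell+m}m$ ways to specify how many of at most $m$ means lie in each of $\ell$ unit intervals. Hence

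$$G(\ell,m)\le\log\binom{\ell+m}m+O(m).\tag{16}$$

Part (b) rests on two lemmas.

**Lemma 13** (Joining). *With $H=\log(\ell+\ell'+m+m'+2)$,*

$$G(\ell,m)+G(\ell',m')\le G(\ell+\ell',m+m')+O(H^2).$$

*Proof:* Let $S$ be the left side. By (16), $S=O(e^H)$. Put $w=2\sqrt H$, and place the two groups of means in $[-w-\ell,-w]$ and $[w,w+\ell']$. If each draw is tagged with its group, the redundancy is $S$ by Lemma 4.

Simulate the tags by the signs of the observations. The errors are dominated by the density $\phi(|y|+w)$ on wrongly tagged points, which has mass at most $e^{-2H}$. Lemma 6 gives

$$G(\ell+\ell'+2w,m+m')\ge(1-e^{-H})S-1=S-O(1).$$

Part (a) removes the extra length $2w$. ∎

**Lemma 14** (Halving). *With $H=\log(\ell+m+2)$,*

$$G(2\ell,2m)\le2G(\ell,m)+O(H^2).$$

*Proof:* By (4) and (16), one extra mean costs $O(H)$, so we may assume that $m$ is an integer. Given at most $2m$ means in $[0,2\ell]$, add dummy points until there are exactly $2m$. We halve the length and the number of points simultaneously, as in necklace splitting [12].

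Consider the set of $a\in[0,\ell]$ for which $[a,a+\ell]$ contains at least $m$ points, and the set for which $(a,a+\ell)$ contains at most $m$ points. Both are closed, each contains $0$ or $\ell$, and together they cover $[0,\ell]$. They therefore share a point $a$.

Choose $m$ points in $[a,a+\ell]$, including all those in its interior. Of the other $m$ points, some number $i$ lie in $[0,a]$, and the rest lie in $[a+\ell,2\ell]$. With $c=\lfloor a\rfloor$, the three groups lie in

$$[c,c+\ell+1],\qquad[0,c+1],\qquad[c+\ell,2\ell].$$

Now delete the dummy points. There are at most $e^{2H}$ pairs $(c,i)$, so Lemma 3 and (4) give

$$G(2\ell,2m)\le G(\ell+1,m)+\max_{c,i}\big[G(c+1,i)+G(\ell-c,m-i)\big]+2H.$$

By Lemma 13, the bracket is at most $G(\ell+1,m)+O(H^2)$. Part (a) completes the proof. ∎

Write $v=(\ell,m)$ and $H=\log(\ell+m+2)$. The two lemmas give $|G(2v)-2G(v)|=O(H^2)$, and we apply Hyers' doubling argument [13]. Consecutive terms of the sequence $2^{-j}G(2^jv)$ differ by $O(2^{-j}(H+j)^2)$. The sequence therefore has a limit $g(v)$, and

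$$|g(v)-G(v)|=O(H^2).$$

The function $g$ is nondecreasing and satisfies $g(2v)=2g(v)$. By Lemma 13 it is superadditive. For integers $1\le t\le2^j$, superadditivity gives both $g(tv)\ge tg(v)$ and

$$2^jg(v)=g(2^jv)\ge g(tv)+(2^j-t)g(v).$$

Thus $g(tv)=tg(v)$ for positive integers $t$, hence for positive rationals, and by monotonicity for all $t>0$. Being homogeneous and superadditive, $g$ is concave. Moreover $G(\ell,\rho\ell)/\ell\to g(1,\rho)$, so $r(\rho)=g(1,\rho)$. This proves (b).

Parts (a) and (b) with $\ell=1$ give $r(\rho)=O(\log^2(\rho+2))$. Taking limits in (16) gives $r(\rho)\le\rho\log(1+1/\rho)+O(\rho)$, which is $O(\sqrt\rho)$ for $\rho\le1$. Together these prove (c). ∎

### D. Proof of Theorem 9

Gaussian approximation of Poisson variables on the square-root scale is classical; see [14] for its use in comparing experiments. Paying with extra variance for a more accurate simulation appears, for other models, in [15]. We need errors dominated by a single measure, and we obtain them by matching Taylor coefficients with positive weights.

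Fix $d=120$. Gauss–Hermite quadrature provides distinct real nodes $\xi_1,\dots,\xi_d$ and positive weights $\omega_i$ such that $\sum_i\omega_i\xi_i^j$ is the $j$th moment of $N(0,1)$ for $0\le j<d$.

**Lemma 15** (Positive matching). *There is $\epsilon_0>0$ with the following property. Let $u,u_1,\dots,u_d$ be analytic near the closed unit disc and real on the real axis. Suppose that on the disc*

$$|u(\zeta)-e^{\zeta^2/2}|\le\epsilon_0,\qquad|u_i(\zeta)-e^{\xi_i\zeta}|\le\epsilon_0.$$

*Then there are $\pi_i\in(0,2)$ with $u(\zeta)-\sum_i\pi_iu_i(\zeta)=O(|\zeta|^d)$ on the disc.*

*Proof:* Consider the real linear system $\sum_i\pi_iu_i^{(j)}(0)=u^{(j)}(0)$, $0\le j<d$. When $\epsilon_0=0$, it is an invertible Vandermonde system with solution $(\omega_i)$. By Cauchy's estimates, its coefficients change by at most $d!\,\epsilon_0$. For small $\epsilon_0$ it thus has a solution in $(0,2)^d$. Apply the maximum principle to $(u-\sum_i\pi_iu_i)/\zeta^d$. ∎

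Let $s=Kx^{-1/3}$ and $\delta=2s^2$, where $K\ge1$ is a constant chosen below. Let $W=[x/2,3x]$. Define $\sigma$ to be the measure with mass $\mu^{-1/2}$ at $2\sqrt\mu$ for each integer $\mu\ge1$. Then $\sigma(W)=O(x)$.

**Lemma 16** (Summation). *Uniformly over $c\in W$ and $s^2/2\le v\le2$,*

$$\int\phi_v(y-c)\,\sigma(dy)=1+O(s^d).$$

*Proof:* The integral is $\sum_{\mu\ge1}A(\mu)$, where $A(\mu)=\mu^{-1/2}\phi_v(2\sqrt\mu-c)$. Substituting $y=2\sqrt\mu$ gives $\int_1^\infty A(\mu)\,d\mu=1-e^{-\Omega(x^2)}$. By the Euler–Maclaurin formula, the sum differs from this integral by

$$O\Big(\sum_{j<d}|A^{(j)}(1)|+\int_1^\infty|A^{(d)}(\mu)|\,d\mu\Big).$$

Since $\partial_\mu=\frac2y\partial_y$, the derivative $A^{(j)}$ is a fixed linear combination of the functions $y^{i-2j-1}\phi_v^{(i)}(y-c)$, $0\le i\le j$. The boundary terms and the range $y<x/4$ contribute $e^{-\Omega(x^2)}$. As $\int|\phi_v^{(i)}|=O(s^{-i})$, the remaining range contributes

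$$O\Big(\sum_{i\le d}x^{i-2d}s^{-i}\Big)=O((xs)^{-d})=O(s^d).\qquad∎$$

Apart from its atom at zero, $p_\theta$ has $\sigma$-density

$$h_\theta(y)=\frac{\sqrt\mu\,e^{-\lambda}\lambda^\mu}{\Gamma(\mu+1)},\qquad\mu=\frac{y^2}4,\quad\lambda=\frac{\theta^2}4.$$

By (5), $h_\theta(y)\le e^{-(y-\theta)^2/4}$ at the atoms of $\sigma$. The formula is analytic for $\mathrm{Re}\,y>0$. For $y=\theta(1+t)$ with complex $|t|\le1/4$, Stirling's formula gives

$$\sqrt{2\pi}\,h_\theta(y)=\exp\Big(\lambda\big[2t+t^2-2(1+t)^2\log(1+t)\big]+O(1/\lambda)\Big).$$

The bracket equals $-2t^2+O(|t|^3)$. Hence, for complex $|z|\le\theta/4$,

$$h_\theta(\theta+z)=\phi(z)\exp\big(O((1+|z|^3)/\theta)\big).\tag{17}$$

Fix $\theta\in[x,2x]$ and put $\theta_i=\theta+s\xi_i$. For large $x$, $|\theta_i-\theta|\le1$. With $z=\zeta/s$, we apply Lemma 15 twice: first to

$$u=\frac{h_\theta(\theta+z)}{\phi_{1-s^2}(z)},\qquad u_i=\frac{\phi_{1-s^2}(z-s\xi_i)}{\phi_{1-s^2}(z)},$$

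and then to

$$u=\frac{\phi_{1+s^2}(z)}{\phi(z)},\qquad u_i=\frac{h_{\theta_i}(\theta+z)}{\phi(z)}.$$

Since $s^3x=K^3$, equation (17) shows that in both cases, on the unit disc,

$$u=\exp\big(\zeta^2/2+O(K^{-3}+s^2)\big),\qquad u_i=\exp\big(\xi_i\zeta+O(K^{-3}+s^2)\big).$$

The implied constants here do not depend on $K$. We fix $K$ so large that the lemma applies for all large $x$. It yields positive weights $\pi_i,\pi'_i$ such that, at every atom $y$ of $\sigma$,

$$h_\theta(y)=\sum_i\pi_i\,\phi_{1-s^2}(y-\theta_i)+O(s^d),\tag{18}$$

$$\phi_{1+s^2}(y-\theta)=\sum_i\pi'_i\,h_{\theta_i}(y)+O(s^d).\tag{19}$$

Indeed, let $z=y-\theta$. If $|z|\le1/s$, the error is $O(s^d|z|^de^{-z^2/2})=O(s^d)$. If $|z|>1/s$, every density in (18) and (19) is $O(e^{-1/(5s^2)})$.

By Lemma 16 and the tail bounds, each of these densities has $\sigma$-integral $1+O(s^d)$ over $W$. Integrating (18) and (19) over $W$ therefore shows that each set of weights sums to $1+O(xs^d)$. Normalize the weights. As the densities are bounded, (18) and (19) remain true with error $O(xs^d)$. Define

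$$q_\theta=\sum_i\pi_i\,N(\theta_i,1-2s^2),\qquad q'_\theta=\sum_i\pi'_i\,p_{\theta_i}.$$

Let $T$ map $c\in W$ to the distribution proportional to $\phi_{s^2}(y-c)\,\sigma(dy)$, and map all other inputs to a fixed atom of $\sigma$. By Lemma 16 and (18), the $\sigma$-density of $q_\theta T$ is at least

$$(1-O(s^d))\sum_i\pi_i\int_W\phi_{1-2s^2}(c-\theta_i)\,\phi_{s^2}(y-c)\,dc\ \ge\ h_\theta(y)-O(xs^d).$$

Here we used that extending the integral to the whole line changes it by $e^{-\Omega(x^2)}$.

Take $\nu$ to be a sufficiently large constant times $xs^d\sigma$ on $W$. Outside $W$, give each atom $y$, including zero, the mass $\sup_{\theta\in[x,2x]}p_\theta(y)$. Then $p_\theta\le q_\theta T+\nu$. By (6), the mass of $\nu$ is

$$O(x^2s^d)+e^{-\Omega(x^2)}=O(x^{-38}).$$

Let $T'$ add independent $N(0,s^2)$ noise. Completing the square gives

$$\phi_{1+s^2}(y-\theta)\,\phi_{s^2}(c-y)=\phi_{1+2s^2}(c-\theta)\,\phi_v(y-c'),$$

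where $v=s^2(1+s^2)/(1+2s^2)$ and $c'$ lies between $c$ and $\theta$. By (19) and Lemma 16, the Lebesgue density of $q'_\theta T'$ at $c\in W$ is therefore at least

$$\int\big(\phi_{1+s^2}(y-\theta)-O(xs^d)\big)\,\phi_{s^2}(c-y)\,\sigma(dy)\ \ge\ \phi_{1+2s^2}(c-\theta)-O(xs^d).$$

Let $\nu'$ have density a sufficiently large constant times $xs^d$ on $W$, and density $\sup_{\theta\in[x,2x]}\phi_{1+2s^2}(c-\theta)$ outside $W$. Then $N(\theta,1+\delta)\le q'_\theta T'+\nu'$, and $\nu'$ also has mass $O(x^{-38})$.

None of $T,T',\nu,\nu'$ depends on $\theta$, and both masses are below $x^{-36}$ for large $x$. This proves Theorem 9 with $C_0=2K^2$. ∎
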